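# The Sample Cost of Faster Adversarially Robust Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diakonikolas, Kane and Manurangsi gave a proper agnostic learner for halfspaces under $L_p$ perturbations, and asked whether non-proper learners can be significantly faster. We show that, in the statistical query model, they cannot be faster at the same sample size, for any constant approximation ratio. We then determine how many samples a speed-up costs when the target error is near-optimal. For $L_\infty$ perturbations of radius $\gamma$ with relative slack $\nu$, a budget of $e^{s}\log d$ samples corresponds to running time $d^{\tilde\Theta(1/(s\nu^2\gamma^2))}$. The upper bound is attained by a provably robust polynomial threshold function.

## 1 Introduction

A classifier is adversarially robust if small changes to its input do not make it err. Halfspaces are the simplest class for which one can ask what robustness costs computationally. With arbitrary labels, Diakonikolas, Kane and Manurangsi [DKM20] studied this question for *proper* learners, which must output a halfspace. This paper concerns learners that may output anything.

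We first fix terminology. Let $2\le p\le\infty$ and $1/p+1/q=1$, and let $\mathbb B_p^d$ be the unit $L_p$ ball in dimension $d\ge2$. For a distribution on $\mathbb B_p^d\times\{\pm1\}$ and a function $h:\mathbb R^d\to\{\pm1\}$, put
$$\mathcal R_r(h)=\Pr\big[\exists \Delta:\ \|\Delta\|_p\le r,\ h(x+\Delta)\ne y\big],\qquad \mathrm{OPT}_\gamma=\inf_{\|w\|_q\le1}\Pr\big[y\langle w,x\rangle<\gamma\big].$$
Up to ties, $\mathrm{OPT}_\gamma$ is the least robust risk of a halfspace at radius $\gamma$.

Let $0<\gamma,\epsilon\le1/2$ and $0<\nu\le1$. A *$\nu$-robust $\alpha$-agnostic learner* outputs, with probability $2/3$, a function $h$ with
$$\mathcal R_{(1-\nu)\gamma}(h)\le\alpha\cdot\mathrm{OPT}_\gamma+\epsilon .$$
When $\nu=1$, no robustness is required of $h$. We write $L=1/(\nu\gamma)$ and use the following notation throughout.

| | $P$ | $\Lambda$ | $M=P\Lambda$ |
|---|---|---|---|
| $p=\infty$ | $\ln d$ | $L^2$ | $\ln d/(\nu^2\gamma^2)$ |
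| $p<\infty$ | $p$ | $\nu L^2$ | $p/(\nu\gamma^2)$ |

The learner of [DKM20] achieves $\alpha=1+\delta$ with $O(PL^2/\epsilon^2)$ samples in time $(1/\delta)^{O(PL^2)}\mathrm{poly}(d/\epsilon)$. For constant $\delta$ and $\epsilon$ (and constant $\nu$, if $p<\infty$), this is $O(M)$ samples and time $e^{O(M)}\mathrm{poly}(d)$. Their lower bound covers proper learners with $\alpha<2$ and small $\nu$. The first problem they leave open is whether a non-proper learner can do significantly better.

### 1.1 Our Contributions

Our main lower bounds are unconditional and hold in the statistical query (SQ) model [Kea98]. An SQ learner adaptively asks for the expectations of $Q\ge1$ functions with values in $[-1,1]$. Each answer is accurate to within a tolerance $\tau\le1/2$. We charge such a learner
$$\text{time }\ T=Q/\tau^2\qquad\text{and}\qquad\text{sample size }\ m=\tau^{-2}\ln T .$$
Hoeffding's inequality and a union bound answer $Q$ non-adaptive queries from $O(m)$ samples. We charge nothing extra for adaptivity. In Theorems 1 and 2 we assume $d\ge L^{10}$ if $p=\infty$, and $d\ge e^pL^2$ otherwise.

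For an integer $t\ge3$, let $\alpha_t$ be the supremum of $1/\Pr[X\ne0]$ over symmetric, finitely supported $X$ whose first $t$ moments are those of $N(0,1)$. Laws supported on $\{0,\pm K\}$ show that $\alpha_3=\infty$. The Gauss–Hermite rule with $2j+1$ nodes matches $4j+1$ moments and has mass $\prod_{i\le j}\frac{2i}{2i+1}$ at zero. Hence $\alpha_{25}>1.5$, and $\alpha_t\ge1+\Omega(1/\sqrt t)$ in general.

**Theorem 1 (Lower Bound for Constant Ratios).** *Let $t\ge3$ and $1\le\alpha<\alpha_t$. There are $c,C,\epsilon>0$, depending only on $t$ and $\alpha$, such that every $\nu$-robust $\alpha$-agnostic SQ learner with accuracy $\epsilon$ satisfies*
$$\ln T\ge cM\,(M/m)^{1/t}\quad\text{if }p=\infty\text{ and }L\ge C,$$
$$\ln T\ge cM\,(M/m)^{2/(t-1)}\quad\text{if }p\le\Lambda .$$

Take $t=3$ and $m=O(M)$. For **every** constant $\alpha$ and **every** $\nu$, the time is $d^{\Omega(1/(\nu^2\gamma^2))}$ for $L_\infty$ and $2^{\Omega(p/(\nu\gamma^2))}$ for $L_p$. So at the sample size of [DKM20], their exponent is optimal up to a constant factor among all SQ learners (for constant $\nu$, if $p<\infty$). In particular, their separation between $L_\infty$ and $L_p$ does not depend on properness.

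A moderate surplus of samples helps little. For $p=\infty$ and $\alpha=1.5$, raising the sample size from $L^2\ln d$ to $L^4\ln d$ still leaves time $d^{\Omega(L^{1.92})}$. As $\alpha$ approaches one, even an exponential surplus buys only a polynomial factor in the exponent.

**Theorem 2 (Trade-off Lower Bound).** *There is an absolute constant $c>0$ such that the following holds. Let $5\le s\le c\sqrt\Lambda$ and $\delta,\epsilon\le1/(100\sqrt s)$. Every $\nu$-robust $(1+\delta)$-agnostic SQ learner with tolerance $e^{-s}$ makes at least $\exp(cM/s)$ queries.*

We complement this with an algorithm.

**Theorem 3 (Robust Learning Algorithm).** *Let $\lambda=\ln(L/\epsilon)$ and $1\le s\le L$. There is a $\nu$-robust $1$-agnostic learner that draws $P\cdot e^{O(s\lambda^2)}$ samples and runs in time*
$$\exp\big(O(PL^2\lambda^2/s)\big)\cdot d^{O(s\lambda)} .$$
*For $p=2$, the last factor can be replaced by $\mathrm{poly}(d)$. For $p=\infty$, the time is $d^{O(L^2\lambda^2/s)}$, and the learner can be implemented with statistical queries of tolerance $e^{-O(s\lambda^2)}$.*

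Let $p=\infty$, $\alpha=1$ and $\epsilon=1/L$. For $\mathrm{polylog}\,L\le s\le cL$, Theorems 2 and 3 show that the optimal time at tolerance $e^{-s}$ is
$$d^{\tilde\Theta(L^2/s)},$$
where $\tilde\Theta$ hides powers of $\log L$. Thus an exponent of $L^{2-\eta}$, for $0<\eta<1$, is achievable, and its price is $\exp(\tilde\Theta(L^\eta))\ln d$ samples. For constant $\nu$, the two bounds also match when $p=2$, and for every finite $p$ in dimension $\lceil e^pL^2\rceil$.

Finally, the conclusion for polynomial sample sizes extends to all algorithms under an assumption on noisy sparse parities (Hypothesis 11 in Appendix A).

**Theorem 4 (General Algorithms).** *Assume Hypothesis 11. For all $C\ge1$ and $0<\eta<1$ there are constants $\delta,\epsilon>0$ such that no $(1+\delta)$-agnostic learner with $(\ln d/\gamma)^C$ samples runs in time $d^{(1/\gamma)^{2-\eta}}$ for $p=\infty$, or in time $2^{(1/\gamma)^{2-\eta}}\mathrm{poly}(d)$ for $p<\infty$. This holds even for $\nu=1$.*

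### 1.2 Related Work

Proper agnostic learning with a margin was studied in [BS00, DKM19, DKM20]. The nearly tight lower bounds of [DKM19, DKM20] assume ETH or Gap-ETH. Both hypotheses have since been refuted by slightly subexponential algorithms (see [MIT26]), and we use neither. For $p=2$, the quantity $1/(\nu\gamma^2)$ in our lower bounds is the coreset size of [HRZ07].

For $p=2$ and no robustness requirement, the kernel method of [SSS11, BSS12] uses time and samples $\exp(\tilde O(1/\gamma))$. Shalev-Shwartz, Shamir and Tromer [SST12] contrasted it with exhaustive search and asked for lower bounds showing that the extra data is needed. Daniely, Linial and Shalev-Shwartz [DLS13] proved a polynomial sample gap for polynomial-time learning of halfspaces over sparse vectors. Hardness results that allow any number of samples, such as [KKMS08, Dan16, Tie23, DKR23], cannot exceed the kernel upper bound. They therefore cannot reach the exponent $1/\gamma^2$. Robust non-proper learners under distributional assumptions appear in [LV25].

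Our proofs use several known ideas.

- The correlation method for SQ lower bounds is from [FGR+17], and its combination with moment matching is from [DKS17]. Quadrature was used to bias majority under bounded independence in [BGP12].
- Periodic functions of a hidden direction are known to be SQ-hard [SVWX17, BRST21] and to correlate with halfspaces [Tie23, DKR23]. For $p=2$ and constant $\nu$, Theorem 2 is close to what those ingredients give.
- Shifting an example in the direction of its label appears in [DKM20, Appendix B].
- Our algorithm combines the guessing procedure of [DKM20, Lemma 6], polynomial approximation as in [SSS11], and a moment relaxation [Las01].

To our knowledge, the exponent $1/\gamma^2$ for non-proper learners with an arbitrary constant ratio is new. So are the dependence of the lower bounds on $p$, $\ln d$ and $\nu$, and the matching trade-off for robust learners.

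### 1.3 Organization

Section 2 proves Theorem 3. Section 3 collects the tools for the lower bounds, and Section 4 proves Theorems 1 and 2. Section 5 lists open problems. Theorem 4 is proved in Appendix A.

## 2 Upper Bound: Trading Guesses for Samples

The learner of [DKM20] guesses the optimal halfspace to precision $\nu\gamma$. We guess it only to precision $s\nu\gamma$, which is enough to discard the examples that it misclassifies badly. On the remaining examples, a polynomial of degree about $s$ is a good surrogate for the loss.

Put
$$\beta=\nu\gamma/2,\qquad \gamma'=\gamma-\beta,\qquad R=s/L,\qquad k=\lceil s\log_2(16s/\epsilon)\rceil=O(s\lambda).$$

**Lemma 5.** *There is an odd polynomial $\psi$ such that $\psi'$ is the square of a polynomial of degree $2k$, $\psi(R)=1$, and $\psi(\beta)\ge1-\epsilon$. Moreover, if $\psi(z-\gamma')=\sum_jc_jz^j$, then $B:=1+\sum_j|c_j|=e^{O(s\lambda^2)}$.*

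*Proof.* Let $C_k$ be the Chebyshev polynomial of degree $k$. Define
$$g(z)=C_k\Big(1+\frac{\beta^2-z^2}{R^2}\Big),\qquad\psi(z)=\int_0^zg^2\Big/\int_0^Rg^2 .$$
On $[\beta,R]$ we have $|g|\le1$. We also have $C_k(1+\theta)\ge\frac12(1+\sqrt{2\theta})^k$ for $\theta\ge0$, and $\beta/R=1/(2s)$. So $g\ge\frac12(1+\beta/R)^k\ge2^{k/(2s)-1}$ on $[0,\beta/2]$. Hence $1-\psi(\beta)\le16s\,2^{-k/s}\le\epsilon$.

The sum of absolute coefficients is submultiplicative, and is at most $3^k$ for $C_k$. Since $1/R\le L$ and $\int_0^Rg^2\ge\beta$, we get $B=L^{O(k)}$. ∎

**The relaxation.** We optimize over linear functionals $\tilde E$ on polynomials in $w$ of degree at most $4k+1$. Let $A_0$ and $A_i$ be the matrices of the quadratic forms $f\mapsto\tilde E[f^2]$ and $f\mapsto\tilde E[w_if^2]$ on polynomials of degree at most $2k$. Let $\mathcal K$ be the set of $\tilde E$ with the following properties.

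1. $\tilde E[1]=1$ and $A_0\succeq0$.
2. For $j\le4k+1$, the tensor $\tilde E[w^{\otimes j}]$ has entrywise $L_q$ norm at most $1$.
3. There are symmetric matrices $V_1,\dots,V_d$ with $\sum_iV_i\preceq A_0$ such that $-vA_i\preceq V_i/q+|v|^pA_0/p$ for every $i$ and every multiple $v\in[-1,1]$ of $1/\lceil2d/\nu\rceil$. For $p=\infty$, the last term is zero.

Evaluation at any $w\in\mathbb B_q^d$ lies in $\mathcal K$: take $V_i=|w_i|^qA_0$ and apply Young's inequality.

These constraints form a bounded convex program of size $d^{O(k)}/\nu$. It has an explicit strictly feasible point, namely the moments of the uniform law on $[-\frac1{8d},\frac1{8d}]^d$ with $V_i=A_0/(2d)$. The ellipsoid method therefore minimizes convex functions over $\mathcal K$ in time polynomial in the size of the program.

For $\tilde E\in\mathcal K$, define
$$F(z)=\tilde E\,\psi(\langle w,z\rangle),\qquad G(x,y)=\tilde E\,\psi(y\langle w,x\rangle-\gamma'),\qquad \ell_{\tilde E}=\min\{1,\tfrac12(1-G)_+\}.$$

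**Lemma 6 (Robustness Certificate).** *If $\|\Delta\|_p\le(1-\nu)\gamma$, then $yF(x+\Delta)\ge G(x,y)$.*

*Proof.* Summing the inequalities in property 3 gives $A_0+\sum_iv_iA_i\succeq0$ for every grid vector $v$ with $\|v\|_p\le1$. Any $v$ with $\|v\|_p\le1-\nu/2$ is a convex combination of the corners of its grid cell, and these corners have norm at most $1$. Hence
$$\tilde E\big[(1+\langle w,v\rangle)f^2\big]\ge0\qquad\text{whenever }\|v\|_p\le1-\nu/2\text{ and }\deg f\le2k. \tag{1}$$
Let $u=y\langle w,x\rangle-\gamma'$ and $b=\gamma'+y\langle w,\Delta\rangle$. As $\psi$ is odd,
$$yF(x+\Delta)-G(x,y)=\tilde E[\psi(u+b)-\psi(u)]=\int_0^1\tilde E\big[b\,\psi'(u+\theta b)\big]\,d\theta .$$
The integrand is nonnegative by (1), because $\psi'$ is a square and $\|\Delta\|_p/\gamma'\le1-\nu/2$. ∎

We use two published facts.

- [Gen01] There is a polynomial-time online algorithm that makes $O(P/\theta^2)$ mistakes on any sequence in $\mathbb B_p^d$ that some vector of $\mathbb B_q^d$ separates with margin $\theta$.
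- [KST08] On $m$ points of $\mathbb B_p^N$, the class $\mathbb B_q^N$ has Rademacher complexity $O(\sqrt{p/m})$ for $p<\infty$, and $O(\sqrt{\ln(2N)/m})$ for $p=\infty$.

*Proof of Theorem 3.* It suffices to achieve error $\mathrm{OPT}_\gamma+O(\epsilon)$.

**Sampling.** We have $G=\sum_jc_j\langle\tilde E[w^{\otimes j}],(yx)^{\otimes j}\rangle$ and $\|x^{\otimes j}\|_p\le1$. By property 2 and the contraction principle, the losses $\ell_{\tilde E}$ have Rademacher complexity $O(B\sqrt{kP/m})$. Draw a sample $Z$ of size $m=O(B^2kP/\epsilon^2)$. With probability $0.95$, all these losses have empirical means within $\epsilon$ of their expectations, and a fixed near-optimal $w^*$ has empirical margin error at most $\mathrm{OPT}_\gamma+\epsilon$.

**Guessing.** Let $u^*=y\langle w^*,x\rangle-\gamma'$. Call an example *good* if $u^*\ge\beta$, that is, if $w^*$ classifies it with margin $\gamma$. Call it *deep* if $u^*<-R$. Represent each example by $(yx,1)/2$. Then $(w^*,R/2-\gamma')/2$ separates good from deep examples with margin $R/8$. The online algorithm has mistake bound $M_0=O(P/R^2)$ for this task.

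A *trial* picks $j\in\{0,\dots,M_0\}$ at random and feeds the online algorithm $j$ random points of $Z$ with random labels. It returns the set $W\subseteq Z$ that the resulting hypothesis calls deep.

Put $\kappa=\epsilon/B$, and call the trial successful if it mislabels at most $\kappa m$ of the good and deep points. As long as the current hypothesis mislabels more than that, the next draw is a mislabeled point with its true label with probability at least $\kappa/2$. This can happen at most $M_0$ times in a row. So a trial succeeds with probability at least $(\kappa/2)^{M_0}/(M_0+1)$. We run $\exp(O(PL^2\lambda^2/s))$ trials, so that one of them succeeds with probability $0.95$.

**Optimizing.** For each $W$, minimize over $\mathcal K$, to within $\epsilon$, the convex function
$$H_W(\tilde E)=\frac1m\Big(|W|+\sum_{(x,y)\in Z\setminus W}\tfrac12\big(1-G(x,y)\big)_+\Big).$$
Keep the solution of least value. Note that $H_W(\tilde E)$ bounds the empirical mean of $\ell_{\tilde E}$ from above.

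Consider a successful $W$, and let $\tilde E$ be evaluation at $w^*$. The mislabeled points contribute at most $\kappa B=\epsilon$ to $H_W$. Since $\psi$ is increasing, every other good point has cost at most $\epsilon/2$, and every remaining point has cost at most $1$. So the solution we keep has $\mathbb E\,\ell_{\tilde E}\le\mathrm{OPT}_\gamma+O(\epsilon)$.

**Rounding.** Let $h_\theta=\operatorname{sgn}(F-\theta)$. By Lemma 6,
$$\mathcal R_{(1-\nu)\gamma}(h_\theta)\le\Pr[G(x,y)\le y\theta].$$
The right side averages to $\mathbb E\,\ell_{\tilde E}$ over uniform $\theta\in[-1,1]$. We minimize it over $\theta$ on $O(1/\epsilon^2)$ fresh examples and output $h_\theta$. This proves the general bound.

**The case $p=2$.** Let $\zeta=\epsilon\beta^2$. Estimate $\mathbb E[xx^\top]$ to Frobenius error $\zeta$ from $O(\zeta^{-2})$ samples. Let $\Pi$ project onto the eigenvectors of the estimate with eigenvalue at least $\zeta$; there are at most $1/\zeta$ of them. Then $\mathbb E\langle w^*,x-\Pi x\rangle^2\le2\zeta$, so the projected data have $\mathrm{OPT}_{\gamma'}\le\mathrm{OPT}_\gamma+O(\epsilon)$. Run the learner on the projected data with parameters $(\gamma',\nu/2)$ and output $h\circ\Pi$. Robustness is preserved because $\Pi$ is a contraction.

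**Statistical queries for $p=\infty$.** Write $w^*$ as the mean of a random vector in $\{0,\pm e_1,\dots,\pm e_d\}$. By Hoeffding's inequality, there is an average $v$ of $O(\ln(2/\kappa)/R^2)$ such vectors for which $W=\{y\langle v,x\rangle-\gamma'<-R/2\}$ mislabels probability mass at most $\kappa$. We enumerate all such averages in place of the trials.

The population version of $H_W$ has subgradients that are expectations of vectors with entries at most $B$. The set $\mathcal K$ has $L_1$ diameter $O(k)$. So subgradient descent works with coordinatewise queries of tolerance $\Theta(\epsilon/(kB))$, as in [FGV17]. Finally, we choose $\theta$ from a grid of spacing $\epsilon$. ∎

## 3 Background for the Lower Bounds

### 3.1 Statistical Queries

We use the following form of the standard correlation bound.

**Lemma 7.** *Let $\mathcal U$ be a distribution, and let $\{\mathcal P_a\}$ be a finite family of distributions with densities $1+\phi_a$ with respect to $\mathcal U$. Suppose that for every $a$ we have $\mathbb E_{\mathcal U}\phi_a^2\le\chi$, and that $|\mathbb E_{\mathcal U}\phi_a\phi_{a'}|\le\tau^2/2$ for all but a $\zeta$ fraction of the $a'$. Then for every $g$ with $|g|\le1$, at most a $2\chi\zeta/\tau^2$ fraction of the $a$ satisfy $|\mathbb E_{\mathcal P_a}g-\mathbb E_{\mathcal U}g|>\tau$.*

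*Proof.* Suppose these $a$ form a fraction $b>0$. Let $\Phi$ be the average over them of $\pm\phi_a$, with the sign of $\mathbb E_{\mathcal U}g\phi_a$. Then
$$\tau^2<(\mathbb E_{\mathcal U}\,g\Phi)^2\le\mathbb E_{\mathcal U}\Phi^2\le\tau^2/2+\chi\zeta/b. \qquad ∎$$

### 3.2 Two Laws for a Sum of Signs

Let $S_n$ be a sum of $n$ independent uniform signs. A *profile* is a function $f\ge0$ with $\mathbb Ef(S_n)=1$. We write $Z_f$ for a random variable with density $f$ with respect to the law of $S_n$. Let $K_f(j)$ be the covariance of $f(S)$ and $f(S')$, where $S$ and $S'$ are sums of $n$ signs with exactly $j$ terms in common.

We need profiles for which $Z_f$ is biased towards large positive values, while $K_f(j)$ is tiny for small $j$.

**Lemma 8 (Moment-Matching Profile).** *Let $t\ge3$ and $1\le\alpha<\alpha_t$. There are constants $b\in(0,1]$, $\eta<1/(2\alpha)$, $\chi\ge2^t$ and $n_0$ such that every $n\ge n_0$ admits a profile $f\le\chi$ with*
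$$\Pr[Z_f<b\sqrt n]\le\eta\qquad\text{and}\qquad0\le K_f(j)\le\chi\,(j/n)^{t+1}\ \text{ for all }j.$$

*Proof.* By the definition of $\alpha_t$, some finitely supported law has the first $t$ Gaussian moments and gives the negative numbers mass less than $1/(2\alpha)$. Mix in a small multiple of the $(t+1)$-point Gauss–Hermite rule. This keeps both properties and ensures that there are at least $t+1$ atoms $z_i$ of positive weight. The matrix $(z_i^l)$, with $0\le l\le t$, then has rank $t+1$.

Let $\mu_i$ be the law of $S_n/\sqrt n$ conditioned on $[z_i+b,z_i+2b]$. Its $l$-th moment is $z_i^l+O(b)$. The moments of $S_n/\sqrt n$ tend to the Gaussian ones. By the rank condition, if $b$ is small and then $n$ is large, an arbitrarily small change of the weights makes the mixture of the $\mu_i$ match moments $0,\dots,t$ of $S_n/\sqrt n$ exactly. In particular, the weights stay positive.

Let $f$ be the profile of this mixture. By the central limit theorem, the conditioning events have probability bounded below, so $f$ is bounded by a constant $\chi$. Only components with $z_i<0$ have mass below $b$. This gives the first claim.

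Now view $f$ as a symmetric function on $\{\pm1\}^n$, with Fourier coefficient $\hat f_l$ on each set of size $l$. On the cube, the $l$-th elementary symmetric polynomial is a polynomial of degree $l$ in the sum. So $\hat f_l=0$ for $1\le l\le t$, and
$$K_f(j)=\sum_{l>t}\binom jl\hat f_l^2\le(j/n)^{t+1}\sum_{l>t}\binom nl\hat f_l^2\le\chi\,(j/n)^{t+1}. \qquad ∎$$

**Lemma 9 (Periodic Profile).** *Let $n$ be odd and $0<\omega\le\pi/2$. Then*
$$\mathbb E\sin(\omega|S_n|)\ge\frac{1-\cos^{n+1}\omega}{\sqrt{2n}\,\sin\omega}. \tag{2}$$
*If also $\omega^2n\ge3$, then the profile $f(z)=1+\sin(\omega z)$ satisfies*
$$\Pr\Big[Z_f<\frac1{16\omega}\Big]\le\frac12-\frac1{8\omega\sqrt n}\qquad\text{and}\qquad0\le K_f(j)\le e^{-\omega^2n/2}\ \text{ for }j\le n/2 .$$

*Proof.* Let $a_i=\mathbb E\sin(\omega|S_i|)$. Conditioning on $S_i$ gives
$$a_{i+1}=a_i\cos\omega+\Pr[S_i=0]\sin\omega .$$
For even $i<n$ we have $\Pr[S_i=0]\ge1/\sqrt{2n}$. Unrolling the recursion and summing the geometric series gives (2).

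Since $\cos\omega\le e^{-\omega^2/2}$, the condition $\omega^2n\ge3$ yields $a_n\ge1/(2\omega\sqrt n)$. Thus
$$\Pr[Z_f<0]=\frac{1-a_n}2\le\frac12-\frac1{4\omega\sqrt n}.$$
The variable $|Z_f|$ has the law of $|S_n|$. An interval $(-b,b)$ contains at most $2b$ odd integers, and each atom of $S_n$ has mass at most $1/\sqrt n$. So $\Pr[|Z_f|<1/(16\omega)]\le1/(8\omega\sqrt n)$, and the first claim follows.

For the second claim, average over the signs that are not shared. This gives $K_f(j)=\cos^{2(n-j)}(\omega)\,\mathbb E\sin^2(\omega S_j)\le\cos^n\omega$. ∎

## 4 Running Time Lower Bounds

Both theorems follow from one statement, which turns a profile into a hard learning problem. Put $\iota=1$ if $p=\infty$, and $\iota=2$ otherwise.

**Proposition 10 (Hard Instances).** *Let $0<\rho\le1/2$. Assume $d\ge(11L^2/\rho)^2$ if $p=\infty$, and $d\ge e^pL^2$ otherwise. There is a number $\Gamma$, with $\Gamma=L$ if $p=\infty$ and $\Gamma^2\ge\rho\Lambda/45$ otherwise, for which the following holds. Let $1\le n\le\Gamma^2$, and let $f$ be a profile with $\mathbb Ef(S_n)^2\le\chi$ such that*

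- *(Bias) $\alpha\Pr[Z_f<6n/\Gamma]+\epsilon<(1-\tau)/2$;*
- *(Decorrelation) $|K_f(j)|\le\tau^2/2$ for all $j\le\rho n$.*

*Then every $\nu$-robust $\alpha$-agnostic SQ learner with tolerance $\tau$ satisfies*
$$\ln(6\chi T)\ge\frac{n}{30\,\Gamma^2}\,\rho^{\iota}M .$$

We derive the theorems first. A learner that works with tolerance $\tau$ also works with any smaller tolerance.

*Proof of Theorem 1.* Take $b,\eta,\chi,n_0$ from Lemma 8, and put $\epsilon=(1/2-\alpha\eta)/2$. We claim that
$$\ln T\ge c'\,\tau^{2\iota/(t+1)}M \tag{3}$$
for some $c'=c'(t,\alpha)>0$. Substituting $\tau^2=(\ln T)/m$ in (3) and solving for $\ln T$ gives the theorem.

To prove (3), we may assume $\tau\le\epsilon$, since this changes only the constants. Let
$$\rho=\big(\tau^2/(2\chi)\big)^{1/(t+1)}\le1/2 .$$
Then (3) says that $\ln T=\Omega(\rho^\iota M)$. As $\ln T\ge1$, this is trivial when $\rho^\iota M=O(1)$.

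If $p=\infty$ and $d<(11L^2/\rho)^2$, then $\rho M\le11L^4\ln d/\sqrt d=O(1)$, because $d\ge L^{10}$. So we may assume that the dimension condition of Proposition 10 holds. Put $n=\lfloor(b\Gamma/6)^2\rfloor$.

If $p=\infty$, then $n\ge n_0$ because $L\ge C$. If $p\le\Lambda$ and $n<n_0$, then $\rho\Lambda=O(1)$, so $\rho^2M\le(\rho\Lambda)^2=O(1)$. Hence we may also assume $n\ge n_0$.

Use the profile of Lemma 8. The bias condition holds because $6n/\Gamma\le b\sqrt n$ and $\alpha\eta+\epsilon=1/2-\epsilon<(1-\tau)/2$. Decorrelation holds by the choice of $\rho$. Since $n=\Omega(\Gamma^2)$, Proposition 10 gives (3). ∎

*Proof of Theorem 2.* Take $\rho=1/2$, so that $\Gamma^2\ge\Lambda/90$. For small $c$, the hypothesis $5\le c\sqrt\Lambda$ makes $L$ large, so the dimension condition holds. Let $n$ be the largest odd integer that is at most $\Gamma^2/(6\cdot96^2s)$, and put $\omega=\Gamma/(96n)$.

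For small $c$, the bound $s\le c\sqrt\Lambda$ gives $n\ge18s$. Hence
$$6s\le\omega^2n\le18s,\qquad\omega\le1,\qquad 6n/\Gamma=1/(16\omega).$$
Use the profile of Lemma 9, with $\chi=2$ and $\tau=e^{-s}$. Decorrelation holds because $e^{-3s}\le\tau^2/2$. The bias condition holds because, for $s\ge5$,
$$(1+\delta)\Big(\frac12-\frac1{34\sqrt s}\Big)+\epsilon\le\frac12-\frac{0.014}{\sqrt s}<\frac{1-e^{-s}}2 .$$
Proposition 10 gives $\ln Q\ge\Omega(M/s)-2s-\ln12$. The first term dominates, as $s^2\le c^2M$. ∎

The rest of this section proves Proposition 10.

### 4.1 Overview of Techniques

We hide one coordinate in each of $n$ blocks of size $D$. The sum of the hidden coordinates, multiplied by the label, is given the law of $Z_f$. Two hidden choices are then nearly uncorrelated unless they agree in more than $\rho n$ blocks, and that has probability about $(\rho D)^{-\rho n}$. A lower bound for non-proper learners cannot decode a solution from the output, as [DKM20] does. We treat the output as one more query.

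Two further steps produce the dependence on $\nu$ and $p$. First, we move each example by exactly the attack radius along the all-ones direction, with the sign of its label. The adversary can undo this move, so it gives a robust learner no help. But it supplies a $1-\nu$ fraction of the margin to every nonnegative weight vector.

Second, for finite $p$, a weight vector supported on the hidden coordinates has too large an $L_q$ norm. We mix it with the uniform vector. The gain in margin is linear in the mixing weight, while the loss in norm is quadratic.

### 4.2 The Construction

**Parameters.** If $p=\infty$, let $\sigma=1$ and $D=\lfloor d/(2L^2)\rfloor$. Otherwise let
$$D=\lceil e^{2+p\nu}/\rho\rceil,\qquad\sigma^2=\frac{e^{p\nu}-1}{2D}\le1 .$$
In both cases put $\Gamma=\sigma L$ and $d_0=2nD$. Then $d_0\le2\sigma^2L^2D\le d$. We work in dimension $d_0$ and pad with zeros.

We claim that
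$$\Gamma^2\ln(\rho D/e)\ge\rho^{\iota-1}M/30 . \tag{4}$$
For $p=\infty$, this follows from $\rho D/e\ge\rho d/(4eL^2)\ge\sqrt d$. For finite $p$, we have $\ln(\rho D/e)\ge1+p\nu$ and
$$\sigma^2\ge\frac{\rho\,(1-e^{-p\nu})}{4e^2}\ge\frac{\rho}{30}\cdot\frac{p\nu}{1+p\nu}.$$
This gives (4). It also gives $\Gamma^2\ge\rho\Lambda/45$, because $p\nu/(1+p\nu)\ge2\nu/3$.

**Distributions.** Let $\mathcal U$ be uniform on the pairs $(\xi,y)\in\{\pm1\}^{n\times D}\times\{\pm1\}$. For $a\in[D]^n$, let $S_a=\sum_i\xi_{i,a_i}$. Let $\mathcal P_a$ have density $f(yS_a)$ with respect to $\mathcal U$. Under $\mathcal P_a$, the variable $yS_a$ has the law of $Z_f$.

The learner's example is $(x,y)$, where
$$x=d_0^{-1/p}\Big(\tfrac12(\xi,-\xi)+(1-\nu)\gamma\,y\,\mathbf 1\Big).$$
Since $\gamma\le1/2$, we have $\|x\|_p\le1$.

For $\nu<1$, the all-ones halfspace has zero robust risk at every radius below $(1-\nu)\gamma$. The difficulty of these instances therefore comes entirely from the robustness requirement.

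### 4.3 Completeness

We show that $\mathrm{OPT}_\gamma\le\Pr[Z_f<6n/\Gamma]$ under each $\mathcal P_a$. Consider the probability vector
$$\pi=\frac{1-\sigma}{d_0}\mathbf 1+\frac\sigma n\sum_{i=1}^ne_{(i,a_i)},$$
where the basis vectors lie in the first half of the coordinates. The entries of $(\xi,-\xi)$ sum to zero, so
$$d_0^{1/p}\,y\langle\pi,x\rangle=(1-\nu)\gamma+\frac{\sigma\,yS_a}{2n}.$$
When $yS_a\ge6n/\Gamma$, the right side is at least $(1+2\nu)\gamma$.

It remains to bound the norm of $\pi$. For finite $p$ we have $0<q-1\le1$, and Jensen's inequality gives $\sum_j\pi_j\cdot\pi_j^{q-1}\le(\sum_j\pi_j^2)^{q-1}$. Also $d_0\sum_j\pi_j^2=1-\sigma^2+2\sigma^2D\le e^{p\nu}$. Therefore
$$d_0^{1/p}\|\pi\|_q\le\Big(d_0\sum_j\pi_j^2\Big)^{1/p}\le e^\nu<1+2\nu .$$
For $p=\infty$, the left side equals $1$. In both cases, $\pi/\|\pi\|_q$ has margin greater than $\gamma$ whenever $yS_a\ge6n/\Gamma$.

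### 4.4 Soundness

Let $\phi_a=f(yS_a)-1$. If $a$ and $a'$ agree in $j$ blocks, then $\mathbb E_{\mathcal U}\phi_a\phi_{a'}=K_f(j)$. For uniform $a'$, the number $j$ is binomial with mean $n/D$. By the Chernoff bound, it exceeds $\rho n$ with probability at most
$$\zeta=\big(e/(\rho D)\big)^{\rho n}.$$
So Lemma 7 applies with this $\zeta$.

Fix the learner's random coins, and answer every query by its expectation under $\mathcal U$. This determines $Q$ queries and an output $h$, none of which depends on $a$. Add one more function to the list of queries:
$$g(\xi,y)=y\cdot h\big(\tfrac12d_0^{-1/p}(\xi,-\xi)\big).$$
It has $\mathbb E_{\mathcal U}g=0$. By Lemma 7, for all but a $2(Q+1)\chi\zeta/\tau^2$ fraction of the $a$, all $Q+1$ functions have expectations under $\mathcal P_a$ within $\tau$ of those under $\mathcal U$.

Consider such an $a$, and the oracle for $\mathcal P_a$ that returns the expectation under $\mathcal U$ whenever that answer is legal. With this oracle the learner outputs $h$. The point $\frac12d_0^{-1/p}(\xi,-\xi)$ lies at $L_p$ distance exactly $(1-\nu)\gamma$ from $x$. Hence
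$$\mathcal R_{(1-\nu)\gamma}(h)\ge\frac{1-\mathbb E_{\mathcal P_a}g}2\ge\frac{1-\tau}2>\alpha\cdot\mathrm{OPT}_\gamma+\epsilon,$$
where the last step uses completeness and the bias condition. So the learner fails on this $a$.

The learner succeeds with probability $2/3$ for every $a$. Averaging over $a$ and the coins gives $2(Q+1)\chi\zeta/\tau^2\ge2/3$, and thus $6\chi T\ge1/\zeta$. By (4),
$$\ln(6\chi T)\ge\rho n\ln(\rho D/e)\ge\frac n{30\,\Gamma^2}\,\rho^\iota M .$$
This proves Proposition 10. ∎

## 5 Conclusions and Open Problems

In the SQ model, the exponent of [DKM20] cannot be improved at their sample size by dropping properness or by allowing a larger constant ratio. It can be improved with more samples. For $L_\infty$ perturbations and near-optimal error, we determined the rate of exchange up to polylogarithmic factors. Several questions remain.

- For a fixed $\alpha>1$, we know Theorem 1 to be tight only when $m=O(M)$. Theorem 2 needs $\alpha-1=O(1/\sqrt s)$. Can a constant ratio be achieved with $\mathrm{poly}(M)$ samples and exponent $\gamma^{-2+\Omega(1)}$?
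- For finite $p$, the exponents in Theorems 2 and 3 differ by a factor $1/\nu$, besides logarithms. What is the exact trade-off for small $\nu$?
- Can Theorem 4 be based on a worst-case lattice assumption?

## A Lower Bound for General Algorithms

Let $a\in\{\pm1\}^N$ be a uniformly random secret. A *noisy $k$-parity* consists of independent uniform indices $i_1,\dots,i_k$, uniform signs $\varsigma_1,\dots,\varsigma_k$, and the label $y=\prod_r\varsigma_ra_{i_r}$, flipped with probability $1/4$.

**Hypothesis 11 (Sparse LPN).** *For all $C,\eta>0$ there is an odd $k$ such that no randomized algorithm running in time $2^{N^{1-\eta}}$ distinguishes $N^C$ noisy $k$-parities from the same data with uniform labels, with advantage $1/2$, for infinitely many $N$.*

This is a quantitative form of an assumption of Alekhnovich [Ale03]. It agrees with the spectral algorithms of [RRS17] and the sum-of-squares lower bounds of [KMOW17]. The algorithms that refute ETH take time $2^{N^{1-o(1)}}$ [MIT26] and do not contradict it. As usual, we require that a learner's hypothesis can be evaluated within the learner's time bound.

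The proof uses the correlation between majority and parity, as in [KKMS08]. For $p=\infty$ it also needs about $\ln d/\gamma^2$ points that are nearly shattered with margin $\gamma$. Random constructions of such points are known [GKL+19]; we use an explicit one.

*Proof of Theorem 4.* Take $k$ from Hypothesis 11 with parameters $C+1$ and $\eta/5$. Let $N=n^2$, where $n$ is a large power of two. We first construct points $z_1,\dots,z_N\in\mathbb B_p^d$ and a number $\Theta$ such that, with probability $1-o(1)$ over $a$, some $w\in\mathbb B_q^d$ satisfies $\langle w,z_i\rangle=a_i/\Theta$ for all $i$.

For finite $p$, let $H$ be an $N\times N$ Hadamard matrix, and put $d=N$ and $\Theta=\sqrt N$. Let $z_i$ be the $i$-th row of $N^{-1/p}H$, and take $w=N^{-1/q}H^\top a/\sqrt N$. Then $\|w\|_q\le1$, since $q\le2$ and the entries of $H^\top a/\sqrt N$ have mean square one.

For $p=\infty$, view $a$ as an $n\times n$ matrix, and let $H$ be an $n\times n$ Hadamard matrix. Index the $d=n2^n$ coordinates by $(l,v)\in[n]\times\{\pm1\}^n$, and put $z_{ij}(l,v)=H_{il}v_j$. Let $\Theta=\sqrt{6n\ln n}$ and $\mu=H^\top a/\Theta$. By Hoeffding's inequality, all entries of $\mu$ lie in $[-1,1]$ with probability at least $1-2/n$. In that case
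$$w(l,v)=\frac1n\prod_{j=1}^n\frac{1+\mu_{lj}v_j}2$$
is a probability vector, and $\langle w,z_{ij}\rangle=(H\mu)_{ij}/n=a_{ij}/\Theta$.

Now map each noisy parity to the example $x=\frac1k\sum_r\varsigma_rz_{i_r}$ with label $y$, and put $\gamma=1/(k\Theta)$. Then $\langle w,x\rangle=\gamma S$, where $S$ is the sum of the $k$ independent uniform signs $\varsigma_ra_{i_r}$. In particular $|\langle w,x\rangle|\ge\gamma$, since $k$ is odd.

The product of these signs equals $\pm\sin(\pi S/2)$, with a sign that depends only on $k$. By (2) with $\omega=\pi/2$, one of $\pm w$ has margin error at most $\frac12-\frac1{4\sqrt{2k}}$. Set $\delta=\epsilon=1/(20\sqrt k)$. With probability $2/3-o(1)$, the learner then returns a hypothesis of error at most $\frac12-\frac1{12\sqrt k}$. With uniform labels, every hypothesis has error $1/2$. Testing on $N$ fresh examples tells the two cases apart.

For large $N$, this procedure uses at most $N^{C+1}$ parities. Its running time is $2^{\tilde O(N^{1-\eta/4})}\le2^{N^{1-\eta/5}}$, which contradicts Hypothesis 11. ∎
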